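# Eigenvalue Multiplicities and the Stability of Geometric Scattering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geometric scattering carries Mallat's model of convolutional networks over to a compact Riemannian manifold. In the original construction of Perlmutter, Wolf, and Hirn, each wavelet is divided by the square root of the multiplicity $m(\lambda)$ of the Laplace eigenvalue $\lambda$, and stability to diffeomorphisms is proved one filter at a time. We ask on which manifolds the whole transform is stable. In every dimension $d\ge2$, we show that the wavelet transform is stable to smooth deformations if and only if $m(\lambda)$ converges in $\mathbb N\cup\{\infty\}$. When deformations are measured by their volume distortion and their uniform distance to the isometry group, its modulus of stability is comparable to $\sup_\lambda \min(1,\varepsilon\sqrt\lambda)/\sqrt{m(\lambda)}$. On homogeneous manifolds, both statements also hold for the scattering transform of infinite depth. For example, scattering on the square torus is Lipschitz stable on all of $L^2$ when $d\ge5$, but has no modulus of stability when $d=2,3,4$. These results rest on two theorems about general filters: a two-sided commutator estimate for arbitrary spectral filter banks, and the fact that a stable orthogonal projection has finite rank or finite corank.

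## 1 Introduction

A useful representation of a signal should change little when the signal is slightly deformed. Mallat (2012) proved this for the Euclidean scattering transform, a cascade of wavelet filters and absolute values, by estimating the commutator of the wavelet transform with a diffeomorphism. Nicola and Trapasso (2022) later identified the Hölder regularity threshold for the deformation. Both estimates involve a norm of the propagated signal, which can be infinite on a dense subset of $L^2$ (Führ and Getter, 2024). For wave-packet filters in the plane, sharp thresholds for stability were found by Getter and Trapasso (2026).

Perlmutter, Wolf, and Hirn (2018) defined a scattering transform on compact manifolds from functions of the Laplace–Beltrami operator. They bounded the commutator for a single rapidly decaying filter and left the stability of the network open. Later work gives sufficient conditions for stability for bandlimited signals or networks of finite width (Perlmutter et al., 2020), on measure spaces (Chew et al., 2022), and for manifold neural networks (Wang et al., 2021).

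The original construction has a feature that its successors dropped: its wavelets are divided by $\sqrt{m(\lambda)}$. This factor also appears in the convolution theorem on the sphere (Driscoll and Healy, 1994). It equals one for a generic metric (Uhlenbeck, 1976), but in general it depends on the symmetry and even the arithmetic of the manifold. Since it can jump between neighboring eigenvalues, arguments based on the smoothness of a frequency response do not apply to it.

In this paper, we determine the manifolds on which these wavelets are stable. Section 2 formulates the problem. Section 3 gives two results on general filters and then the characterization. The first result replaces the sufficient condition in Theorem 5.1 of Perlmutter et al. (2018) by a two-sided estimate. In Section 4, we show that the inequality those authors set as their goal holds at infinite depth whenever $m(\lambda)\ge c\lambda$, and that on homogeneous manifolds it holds only then. Section 5 treats homogeneous spaces, spheres, and tori. The longer proofs are in the appendices.

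### 1.1 Notation

Throughout, $\mathcal M\subset\mathbb R^n$ is a smooth, closed, connected Riemannian manifold of dimension $d\ge2$, with geodesic distance $r$. The set of distinct eigenvalues of $-\Delta$ is $\Lambda$, and its least positive element is $\lambda_1$. The eigenspace $E_\lambda$ has dimension $m(\lambda)$ and orthogonal projection $\pi_\lambda$.

For $\zeta\in\mathrm{Diff}(\mathcal M)$, we put $V_\zeta f=f\circ\zeta^{-1}$, $\rho_\zeta=|\det D\zeta|$, and $\|\zeta\|_\infty=\sup_x r(x,\zeta(x))$. The operator $\widetilde V_\zeta=V_\zeta\rho_\zeta^{-1/2}$ is unitary. We write $\|\zeta\|_{C^p}$ for the $C^p$ distance from $\zeta$ to the identity.

The norm of $\ell^2$ is $|\cdot|$. Operator norms and the norms of $L^2$ and $\ell^2(L^2)$ are written $\|\cdot\|$. Positive constants $c,C$ may change from line to line. The constants implicit in $\asymp$, and the small number $\varepsilon_0>0$, depend only on $\mathcal M$.

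## 2 Problem Setup

A bounded function $\eta:\Lambda\to\ell^2$ defines a bank of spectral integral operators
$$T_\eta:L^2(\mathcal M)\to\ell^2(L^2(\mathcal M)),\qquad T_\eta f=\sum_{\lambda\in\Lambda}\eta(\lambda)\,\pi_\lambda f .$$
Scalar $\eta$ gives a single filter. Every $T_\eta$ commutes with isometries.

We use the heat wavelets of Perlmutter et al. (2018). Let $g(\lambda)=e^{-\lambda}$ and $h(\lambda)=[g(\lambda/2)^2-g(\lambda)^2]^{1/2}$, and for $J\in\mathbb Z$ set
$$w_J(\lambda)=\big(g(2^J\lambda),\,(h(2^j\lambda))_{j\le J}\big).$$
This is a unit vector of $\ell^2$, and it tends weakly to zero as $\lambda\to\infty$. The *geometric wavelet transform* is $\mathcal W_J=T_{w_J/\sqrt m}$. We call its low-pass component $L_J$ and its other components $W_j$. Then
$$\mathcal W_J^*\mathcal W_J=T_{1/m}. \tag{1}$$
Thus $\mathcal W_J$ is nonexpansive and injective, and it is an isometry exactly when the spectrum is simple. (Proposition 3.3 of Perlmutter et al. (2018) asserts that it is always an isometry, but the underlying computation counts each multiplicity twice.)

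Let $U_0f=f$, and let $U_{k+1}f$ consist of the functions $|W_ju|$ with $j\le J$ and $u$ in $U_kf$. The *geometric scattering transform* is the nonexpansive map $S_Jf=(L_JU_kf)_{k\ge0}$.

Two of the quantities that Perlmutter et al. (2018) use to measure a deformation are
$$A_2(\zeta)=\|\rho_\zeta-1\|_\infty\|\rho_\zeta^{-1}\|_\infty,\qquad A_3(\zeta)=\min_{\iota\in\mathrm{Isom}(\mathcal M)}\|\iota^{-1}\circ\zeta\|_\infty .$$
Note that $|\rho_\zeta-1|\le A_2(\zeta)$. With these quantities, the goal stated in their equation (3) reads
$$\|S_Jf-S_JV_\zeta f\|\le C\big[\beta_J\|\zeta\|_\infty+A_2(\zeta)+A_3(\zeta)\big]\|f\|\quad\text{for all }J,f,\zeta, \tag{2}$$
where $\beta_J\to0$ as $J\to\infty$.

For a possibly nonlinear map $\Theta$, let $\|[\Theta,V_\zeta]\|=\sup_{\|f\|=1}\|\Theta V_\zeta f-V_\zeta\Theta f\|$.

**Definition 1.** The map $\Theta$ is *smoothly stable* if $\|[\Theta,V_\zeta]\|\to0$ as $\zeta\to\mathrm{id}$ in $C^\infty$. It is *Hölder stable* with exponent $\theta\in(0,1]$ if $\|[\Theta,V_\zeta]\|\le C\|\zeta\|_{C^p}^\theta$ near the identity, for some $p\ge1$. Its *modulus of stability* is
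$$\omega_\Theta(\varepsilon)=\sup\{\|[\Theta,V_\zeta]\|:A_2(\zeta)+A_3(\zeta)\le\varepsilon\}.$$

Smooth stability is a minimal requirement. If it fails, then no commutator estimate is possible with any deformation cost that tends to zero as $\zeta\to\mathrm{id}$ in $C^\infty$.

## 3 Spectral Integral Operators

We first compute the modulus of stability of an arbitrary filter bank. No regularity or decay of $\eta$ is assumed.

**Theorem 3.1.** *For every bounded $\eta:\Lambda\to\ell^2$ and $0<\varepsilon\le\varepsilon_0$,*
$$\omega_{T_\eta}(\varepsilon)\asymp\inf_{v\in\ell^2}\ \sup_{\lambda\in\Lambda}\ \min\big(1,\varepsilon\sqrt{1+\lambda}\big)\,|\eta(\lambda)-v| .$$

For example, the filter $(1+\lambda)^{-s}$, $s>0$, has modulus $O(\varepsilon)$ exactly when $s\ge\frac12$. Theorem 5.1 of Perlmutter et al. (2018) requires $s>d$.

The proof is in Appendix A. For the lower bound, we average $T_\eta$ over rearrangements of small cubes. Averaging into a commutant is a standard device for operator algebras (Christensen, 1977). It shows that $T_\eta$ is nearly scalar on the oscillating functions in each cube, and wave propagation then forces all these scalars to nearly agree.

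Our second result needs only smooth deformations, and the operator need not be spectral.

**Theorem 3.2.** *A smoothly stable orthogonal projection on $L^2(\mathcal M)$ has finite rank or finite corank.*

This is close in spirit to the characterizations of pseudodifferential operators by smoothness under group actions (Cordes, 1979; Taylor, 1997). Here only continuity is available, and we give a direct proof in Appendix B.

**Corollary 3.3.** *If $T_\eta$ is smoothly stable, then the limit points of $|\eta(\lambda)|^2$, as $\lambda\to\infty$ in $\Lambda$, form an interval.*

*Proof.* Since $\|V_\zeta-\widetilde V_\zeta\|\to0$ as $\zeta\to\mathrm{id}$, a bounded linear $T$ is smoothly stable exactly when $\widetilde V_\zeta^*T\widetilde V_\zeta\to T$ in norm. Hence the smoothly stable operators on $L^2$ form a unital $C^*$-algebra, and it contains $T_\eta^*T_\eta=T_{|\eta|^2}$.

If the limit set is not an interval, some number $a$ outside the spectrum of $T_{|\eta|^2}$ has limit points on both sides. The spectral projection onto $(a,\infty)$ is then a continuous function of $T_{|\eta|^2}$, so it is smoothly stable. It has infinite rank and corank, contrary to Theorem 3.2. ∎

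### 3.1 Geometric Wavelet Transforms

The multiplicities of $\mathcal M$ determine the function
$$\Omega(\varepsilon)=\sup_{\lambda\in\Lambda}\frac{\min(1,\varepsilon\sqrt\lambda)}{\sqrt{m(\lambda)}} .$$
Clearly $\Omega(\varepsilon)\to0$ exactly when $m(\lambda)\to\infty$. For $0<\theta\le1$,
$$\Omega(\varepsilon)=O(\varepsilon^\theta)\iff m(\lambda)\ge c\lambda^\theta\text{ for all }\lambda\in\Lambda. \tag{3}$$
In one direction take $\varepsilon=\lambda^{-1/2}$, and in the other use $\min(1,t)\le t^\theta$. The following is our main result.

**Theorem 3.4.** *Let $J\in\mathbb Z$.*

*(a) $\mathcal W_J$ is smoothly stable if and only if $m(\lambda)$ is eventually constant or tends to infinity.*

*(b) $\mathcal W_J$ is Hölder stable if and only if $m(\lambda)$ is eventually constant or $m(\lambda)\ge c\lambda^\alpha$ for some $c,\alpha>0$. If the exponent is $\theta$, one may take $\alpha=\theta/3$.*

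*(c) $\omega_{\mathcal W_J}(\varepsilon)\asymp\Omega(\varepsilon)$ for $0<\varepsilon\le\varepsilon_0$.*

*Proof.* We begin with (c). Let $N(v)$ be the supremum in Theorem 3.1 for $\eta=w_J/\sqrt m$. Since $\eta(\lambda)$ tends weakly to zero, $|v|\le N(v)$, and so $N(0)\le2N(v)$. Moreover $N(0)\asymp\Omega(\varepsilon)$, because the term $\lambda=0$ is controlled by the term $\lambda=\lambda_1$.

By (c) and (3), the growth conditions in (a) and (b) are sufficient. If instead $m(\lambda)=m_0$ eventually, then $\mathcal W_J-m_0^{-1/2}T_{w_J}$ has a finitely supported spectral function. Theorem 3.1 and Lemma 3.5 below then give Hölder stability with exponent one.

Suppose that $\mathcal W_J$ is smoothly stable. By Corollary 3.3, the limit points of $1/m(\lambda)$ form an interval inside $\{0,1,\frac12,\frac13,\dots\}$. That interval is a point, which proves (a).

Finally, suppose that $\mathcal W_J$ is Hölder stable with exponent $\theta$ and that $m$ is not eventually constant. By (a), $m(\lambda)\to\infty$. Given a large eigenvalue $\lambda$, let $\mu\ge\lambda$ be the largest eigenvalue with $m(\mu)\le m(\lambda)$, and put $k=m(\mu)$. Let $P$ project onto the eigenvalues above $\mu$, all of which have multiplicity at least $k+1$.

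Take a real unit vector $u\in E_\mu$, and let $\widetilde V=\widetilde V_\zeta$ be given by Lemma 3.6 below. Then
$$\|P[T_{1/m},\widetilde V]u\|=\|(T_{1/m}-k^{-1})P\widetilde Vu\|\ge\frac{c}{k(k+1)} .$$
On the other hand, (1) gives
$$[T_{1/m},\widetilde V]=\mathcal W_J^*[\mathcal W_J,\widetilde V]+[\mathcal W_J^*,\widetilde V]\mathcal W_J .$$
The two commutators on the right have equal norm, at most $C\mu^{-\theta/2}$. Both $\|P\mathcal W_J^*\|$ and $\|\mathcal W_Ju\|$ are at most $k^{-1/2}$. Thus $k^{-2}\le Ck^{-1/2}\mu^{-\theta/2}$, and $m(\lambda)\ge k\ge c\lambda^{\theta/3}$. ∎

**Lemma 3.5.** *Let $\eta(\lambda)=F(\log(1+\lambda))$ on $\Lambda$, where $F:\mathbb R\to\ell^2$ and its first two derivatives are bounded and continuous. Then $\|[T_\eta,V_\zeta]\|\le C\|F\|_{C^2}\|\zeta\|_{C^2}$ near the identity. This applies to $\eta=w_J$.*

**Lemma 3.6.** *For each large $\mu\in\Lambda$ and each real unit vector $u\in E_\mu$, there is a diffeomorphism $\zeta$ with $\|\zeta\|_{C^p}\le C_p\mu^{-1/2}$ for all $p$ and*
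$$\Big\|\sum_{\lambda>\mu}\pi_\lambda\widetilde V_\zeta u\Big\|\ge c.$$
*The constants do not depend on $\mu$ or $u$.*

Lemma 3.5 is a routine operator Lipschitz estimate (see Aleksandrov and Peller, 2016). Lemma 3.6 uses the sum rules familiar from universal eigenvalue inequalities (Harrell and Stubbe, 1997). They are proved in Appendices C and D.

The proof of (c) also shows that $\omega_{T_\eta}(\varepsilon)\ge c\limsup|\eta(\lambda)|$ whenever each filter vanishes at infinity. In particular, the unnormalized wavelets $T_{w_J}$ have modulus comparable to one on every manifold. For such filter banks, stability in terms of $A_2+A_3$ is incompatible with a positive lower frame bound.

## 4 The Geometric Scattering Transform

Repeated eigenvalues make the layers of the network contract, so the wavelet estimates pass to infinite depth.

**Proposition 4.1.** *Suppose that $m(\lambda)\ge2$ for all but finitely many $\lambda$. Then, with $C$ independent of $J$,*
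$$\sum_{k\ge0}\|U_kf\|\le C\|f\|,\qquad \|[S_J,V_\zeta]\|\le C\|[\mathcal W_J,V_\zeta]\| .$$

*Proof.* Let $R$ project onto the finite-dimensional span of the nonconstant eigenfunctions with simple eigenvalues. The supremum $a$ of $\|Ru\|$ over nonnegative unit vectors $u$ is less than one. Otherwise a maximizing sequence would have a subsequence converging to a nonnegative unit vector of mean zero. Hence, for $u\ge0$,
$$\sum_j\|W_ju\|^2\le\tfrac12\|u\|^2+\tfrac12\|Ru\|^2\le q^2\|u\|^2,\qquad q^2=\tfrac{1+a^2}2<1 .$$
Thus $\|U_kf\|\le q^{k-1}\|f\|$ for $k\ge1$.

The second estimate follows by the telescoping argument of Mallat (2012). Let
$$\Theta_kf=(L_JU_0f,\dots,L_JU_{k-1}f,U_kf),\qquad e_k=\|\Theta_kV_\zeta f-V_\zeta\Theta_kf\|.$$
The map taking $\Theta_kf$ to $\Theta_{k+1}f$ is nonexpansive, and the absolute value commutes with $V_\zeta$. Therefore $e_{k+1}\le e_k+\|[\mathcal W_J,V_\zeta]\|\,\|U_kf\|$. Since $e_0=0$, summing over $k$ finishes the proof. ∎

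**Theorem 4.2.** *If $m(\lambda)\ge c\lambda$ for all $\lambda\in\Lambda$, then (2) holds with $\beta_J=e^{-2^J\lambda_1}$.*

*Proof.* Put $\varepsilon=A_2(\zeta)+A_3(\zeta)$. If $\varepsilon>\varepsilon_0$, nonexpansiveness bounds the left side of (2) by $(1+\sqrt{1+\varepsilon})\|f\|\le C\varepsilon\|f\|$.

If $\varepsilon\le\varepsilon_0$, then $\|[S_J,V_\zeta]\|\le C\varepsilon$ by Theorem 3.4(c) and Proposition 4.1. Lemma A.1 gives
$$\|(V_\zeta-I)L_J\|\le C\|\zeta\|_\infty\sup_\lambda\sqrt{\lambda/m(\lambda)}\,e^{-2^J\lambda}\le C\beta_J\|\zeta\|_\infty .$$
Hence $\|V_\zeta S_Jf-S_Jf\|\le C\beta_J\|\zeta\|_\infty\|f\|$ by Proposition 4.1, and the triangle inequality gives (2). ∎

The absolute values and the final averaging could conceivably hide an instability of the wavelets. This does not happen when $\mathcal M$ is *homogeneous*, that is, when its isometries act transitively.

**Theorem 4.3.** *Let $\mathcal M$ be homogeneous and $J\ge0$.*

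*(a) $S_J$ is smoothly stable if and only if $m(\lambda)$ is eventually constant or tends to infinity.*

*(b) $\omega_{S_J}(\varepsilon)\asymp\Omega(\varepsilon)$ for $0<\varepsilon\le\varepsilon_0$.*

*(c) Inequality (2) holds if and only if $m(\lambda)\ge c\lambda$ for some $c>0$ and all $\lambda\in\Lambda$.*

The proof is in Appendix E. Its lower bounds use only the means of the first-order coefficients.

## 5 Stability on Homogeneous Spaces

For homogeneous spaces, stability under every choice of invariant metric is a topological property.

**Theorem 5.1.** *Let a compact connected Lie group $G$ act transitively on $\mathcal M$, and let $J\ge0$. Then $S_J$ is smoothly stable for every $G$-invariant metric if and only if the fundamental group of $\mathcal M$ is finite. In that case $\omega_{S_J}(\varepsilon)=O(\sqrt\varepsilon)$. If, in addition, the Lie algebra of $G$ has no $\mathfrak{su}(2)$ factor, then (2) holds.*

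*Proof.* Write $G=ZG'$, with $Z$ a central torus and $G'$ connected and semisimple. The manifold fibers over the torus $\mathcal M/G'$ with connected fibers. Its fundamental group is finite exactly when this torus is a point, that is, when $G'$ is transitive.

Suppose that $G'$ is transitive. Take an irreducible subspace of $E_\lambda$, and let $n_i$ be the largest coordinate of its highest weight in the basis of fundamental weights. The vector fields of $G'$ span every tangent space, so comparison with the Casimir operator gives $\lambda\le C(1+n_i)^2$.

Each factor in Weyl's dimension formula is at least one. Each positive root involving the $i$th simple root contributes at least $c(1+n_i)$. There is always one such root, and there are at least two unless the corresponding simple factor is $\mathfrak{su}(2)$. Thus $m(\lambda)\ge c\sqrt\lambda$, and $m(\lambda)\ge c\lambda$ if there is no such factor. Now apply Theorem 4.3.

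Suppose next that $G'$ is not transitive. If it acts trivially, then $\mathcal M$ is a torus. For a generic rectangular metric, $m$ takes each of the values $2$ and $4$ infinitely often.

If $G'$ acts nontrivially, the powers of a nontrivial highest weight vector show that $m$ is unbounded for every invariant metric. Let $Y_1,\dots,Y_b$ generate the circle factors of $Z$, each with period $2\pi$. Let $X_i$ be a basis of the Lie algebra of $G'$, orthonormal for the negative Killing form. Choose $t_a>0$ with $1,t_1,\dots,t_b$ rationally independent. The operator
$$\sum_a t_aY_a^2+\sum_i X_i^2$$
is invariant, elliptic, and symmetric, and it annihilates constants. It is therefore the Laplacian of an invariant metric.

Casimir eigenvalues are rational. Hence an eigenvalue of the form $\sum t_a\xi_a^2$, with $\xi\in\mathbb Z^b$, is carried by characters of $G$ and has multiplicity at most $2^b$. The characters of $\mathcal M/G'$ supply infinitely many such eigenvalues. In both cases $m$ fails to converge. ∎

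**Spheres.** On $S^d$ we have $m(\lambda)\asymp\lambda^{(d-1)/2}$ for $\lambda>0$. Thus (2) holds for $d\ge3$, while the modulus on $S^2$ is comparable to $\sqrt\varepsilon$.

No surface has a smaller order of $\Omega$, since $m(\lambda)=O(\lambda^{(d-1)/2})$ on every manifold (Hörmander, 1968). This improves to $o(\lambda^{(d-1)/2})$ if the closed geodesics form a null set in the unit tangent bundle (Duistermaat and Guillemin, 1975). Hence a three-manifold with $\omega_{\mathcal W_J}(\varepsilon)=O(\varepsilon)$ has a set of closed geodesics of positive measure.

**Square tori.** On $\mathbb R^d/2\pi\mathbb Z^d$, the multiplicity of $n$ is the number $r_d(n)$ of representations of $n$ as a sum of $d$ squares. For $d=2,3,4$, this function is unbounded, yet $r_d(4^k)$ equals $4$, $6$, and $24$, respectively, for all $k\ge1$. So neither $\mathcal W_J$ nor $S_J$ is smoothly stable.

For $d\ge5$, we have $r_d(n)\ge r_4(n)+r_4(n-1)$. Jacobi's formula gives $r_4(n)\ge8n$ for odd $n$, so (2) holds.

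**A borderline torus.** The torus $\mathbb R^4/(2\pi\mathbb Z^3\times\sqrt2\pi\mathbb Z)$ has eigenvalues $x^2+y^2+z^2+2t^2$. Let $\chi=\left(\frac8\cdot\right)$. For $n=2^an'$ with $n'$ odd, Liouville's formula (see Williams, 2008) gives
$$m(n)=2\big(2^{a+2}-\chi(n')\big)\sum_{e\mid n'}\chi(e)\frac{n'}e\ \asymp\ n\prod_{p\mid n}\Big(1+\frac{\chi(p)}p\Big).$$
By Mertens' theorem in arithmetic progressions, $\max_{n\le X}n/m(n)\asymp(\log\log X)^{1/2}$. For the upper bound, prime factors above $\log X$ contribute a bounded factor. For the lower bound, take the product of the primes $p\le c\log X$ with $\chi(p)=-1$. Consequently,
$$\omega_{S_J}(\varepsilon)\asymp\varepsilon\,\big(\log\log(1/\varepsilon)\big)^{1/4}.$$

## 6 Conclusion

The stability of the original geometric wavelet transform is determined by the multiplicities of the Laplace spectrum. On homogeneous manifolds, so is that of the full scattering transform. Irregular multiplicities can destroy stability on a domain as simple as the square two-torus, while linearly growing multiplicities give the desired Lipschitz estimate at infinite depth.

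Two questions remain open. We have proved the converse statements for $S_J$ only on homogeneous manifolds. We also do not know the best exponent in Theorem 3.4(b). For $\theta=1$ it lies between $1/3$ and $1/2$, since Lemma 3.5 applies on $S^2$, where $m(\lambda)=\sqrt{4\lambda+1}$.

## A Proof of Theorem 3.1

We use charts in which Riemannian volume is Lebesgue measure. They are obtained by integrating the volume density along one coordinate. Put
$$\mathcal E_s(f)=s^{-d}\iint_{r(x,y)<s}|f(x)-f(y)|^2\,dx\,dy .$$
The Poincaré inequality on balls gives $\mathcal E_s(f)\le Cs^2\|\nabla f\|^2$.

**Lemma A.1.** *If $\frac12\le\rho_\zeta\le2$, then $\|V_\zeta f-f\|\le C\|\zeta\|_\infty\|\nabla f\|$.*

*Proof.* Let $s=\|\zeta\|_\infty>0$. Compare both $f(\zeta^{-1}x)$ and $f(x)$ with $f(y)$, average over $y\in B(x,s)$, and integrate in $x$. After a change of variables, this gives $\|V_\zeta f-f\|^2\le C\mathcal E_{2s}(f)$. ∎

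For a coordinate cube $Q$, let $\Pi_Q$ be the projection onto the functions supported in $Q$ with mean zero.

**Lemma A.2.** *For $0<\varepsilon\le\varepsilon_0$, there are finite families $\mathcal F_1,\dots,\mathcal F_K$, with $K$ independent of $\varepsilon$, each consisting of disjoint coordinate cubes of diameter at most $\varepsilon$, such that the projections $\Pi_i=\sum_{Q\in\mathcal F_i}\Pi_Q$ satisfy*
$$\|\min(1,\varepsilon\sqrt{-\Delta})f\|^2\le C\sum_i\|\Pi_if\|^2 .$$

*Proof.* In each chart of a fixed finite atlas, take a grid of side $c\varepsilon$ and its $3^d$ translates by thirds of a side. Keep the cubes contained in a sufficiently large fixed compact part of the chart. Then every ball of radius $s=c'\varepsilon$ lies in one of the cubes. Since
$$\|\Pi_Qf\|^2=\frac1{2|Q|}\iint_{Q\times Q}|f(x)-f(y)|^2\,dx\,dy,$$
we get $\mathcal E_s(f)\le C\sum_i\|\Pi_if\|^2$.

Choose a smooth kernel $k\ge0$, supported in $\{r<s\}$, with $\int k(x,y)\,dy=1$ and $k+s|\nabla_xk|\le Cs^{-d}$. Let $\bar f(x)=\int k(x,y)f(y)\,dy$. Cauchy–Schwarz gives
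$$\|f-\bar f\|^2+s^2\|\nabla\bar f\|^2\le C\mathcal E_s(f).$$
Finally, $\|\min(1,\varepsilon\sqrt{-\Delta})f\|\le\|f-\bar f\|+\varepsilon\|\nabla\bar f\|$. ∎

**The upper bound.** Write $T=T_\eta$, and let $A_2(\zeta)+A_3(\zeta)\le\varepsilon$. Since $T$ commutes with isometries, we may assume that $\|\zeta\|_\infty\le\varepsilon$. Lemma A.1 and the identity $V_\zeta^*=\rho_\zeta V_{\zeta^{-1}}$ give
$$\|(V_\zeta-I)f\|+\|(V_\zeta^*-I)f\|\le C\min(\|f\|,\varepsilon\|f\|_{H^1}).$$
Splitting $f$ into low and high frequencies bounds the left side by $C\|\min(1,\varepsilon\sqrt{1-\Delta})f\|$. For any $v\in\ell^2$,
$$[T,V_\zeta]=T_{\eta-v}(V_\zeta-I)-(V_\zeta-I)T_{\eta-v}.$$
Applying the preceding bound to the second term and to the adjoint of the first proves the claim.

**The lower bound.** Let $\delta=\omega_T(\varepsilon)$, and fix a family $\mathcal F_i$. Let $\Sigma_N$ be the finite group of maps that permute, by translations, the $2^{Nd}$ dyadic subcubes of each $Q\in\mathcal F_i$ and fix the rest of $\mathcal M$. These groups increase with $N$.

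In dimension $d\ge2$, every such permutation of a cube is a limit in measure of smooth volume-preserving diffeomorphisms equal to the identity near its boundary (Brenier and Gangbo, 2003). The resulting diffeomorphisms of $\mathcal M$ have $A_2=0$ and $A_3\le\|\zeta\|_\infty\le\varepsilon$. Their composition operators converge strongly. Hence $\|[T,V_\sigma]\|\le\delta$ for all $\sigma\in\bigcup_N\Sigma_N$.

Let $T'$ be a weak operator limit point of the averages
$$|\Sigma_N|^{-1}\sum_{\sigma\in\Sigma_N}V_\sigma^{-1}TV_\sigma .$$
Then $\|T'-T\|\le\delta$, and each component of $T'$ commutes with every $V_\sigma$.

For a dyadic subcube $Q'$ of $Q\in\mathcal F_i$, the averages of $V_\sigma$ over permutations supported in $Q'$ converge strongly to $I-\Pi_{Q'}$. Each component of $T'$ therefore commutes with $\Pi_Q-\sum_{Q'}\Pi_{Q'}$, where $Q'$ runs over generation $N$. The range of this projection is the space of mean-zero step functions of that generation on $Q$. The symmetric group acts irreducibly on it, and these spaces increase to a dense subspace of $\operatorname{ran}\Pi_Q$. By Schur's lemma,
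$$T'\Pi_Q=v_Q\Pi_Q\quad\text{for some }v_Q\in\ell^2 .$$

Now take any two cubes $Q_1,Q_2$, possibly from different families, and join their centers by a geodesic of length $t$. Let $u_n$ be normalized coherent states at its initial point and direction, with frequency tending to infinity. By Egorov's theorem (see Zworski, 2012), the mass of $u_n'=e^{-it\sqrt{-\Delta}}u_n$ concentrates at its endpoint.

Both sequences are weakly null, so $\|u_n-\Pi_{Q_1}u_n\|$ and $\|u_n'-\Pi_{Q_2}u_n'\|$ tend to zero. Since $T$ commutes with the wave group,
$$|v_{Q_1}-v_{Q_2}|\le\|Tu_n-v_{Q_1}u_n\|+\|Tu_n'-v_{Q_2}u_n'\|\le2\delta+o(1).$$

Let $v$ be any one of the $v_Q$. Then $\|T_{\eta-v}\Pi_i\|\le3\delta$ for all $i$. Taking adjoints gives $|\eta(\lambda)-v|\,\|\Pi_iu\|\le3\delta$ for each unit vector $u\in E_\lambda$. By Lemma A.2,
$$\min(1,\varepsilon\sqrt\lambda)\,|\eta(\lambda)-v|\le C\delta,$$
which is the required bound for $\lambda\ge\lambda_1$.

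For $\lambda=0$, take a real unit vector $u\in E_{\lambda_1}$ and the flow $\zeta_s$ of $\nabla u$. Then
$$\int[T,V_{\zeta_s}]u=(\eta(0)-\eta(\lambda_1))\int u\rho_{\zeta_s},\qquad\int u\rho_{\zeta_s}=-s\lambda_1+O(s^2).$$
Choosing $s=c\varepsilon$ gives $\varepsilon|\eta(0)-\eta(\lambda_1)|\le C\delta$, and hence $\varepsilon|\eta(0)-v|\le C\delta$. ∎

## B Proof of Theorem 3.2

Let $P$ be a smoothly stable orthogonal projection. We first show that
$$[P,f]\text{ is compact for every }f\in C(\mathcal M). \tag{4}$$
By Kasparov's lemma (Higson and Roe, 2000, Section 5.4), it suffices to show that $f_1Pf_2$ is compact for continuous $f_1,f_2$ with disjoint supports.

We may assume that $f_1$ is supported in a chart. Take a smooth cutoff $\chi$ in that chart, equal to one near $\operatorname{supp}f_1$ and zero on $\operatorname{supp}f_2$. For $z\in\mathbb R^d$, let $\tau_z$ be composition with the time-one flow of $\chi\,z\cdot\partial$. Since $\tau_z(f_2u)=f_2u$,
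$$\|(\tau_z-I)Pf_2u\|\le\|[P,\tau_z]\|\,\|f_2u\| .$$
The right side tends to zero with $z$, uniformly for $\|u\|\le1$. Near $\operatorname{supp}f_1$, the operator $\tau_z$ is translation. The Riesz–Kolmogorov criterion gives the desired compactness.

Cover $\mathcal M$ by $K$ coordinate balls $O=B_R$, each lying in a volume-preserving chart defined on $B_{5R}$. In each chart, define $\tau_z$ as above, now with $\chi=1$ on $B_{4R}$. For small $s>0$, let $\delta$ be the supremum of $\|[P,\tau_z]\|$ over these charts and over $|z|\le2s$. Then $\delta\to0$ as $s\to0$.

Choose a real smooth function $a$, supported in $B_s$, with $\|a\|=1$ and $a^2\le Cs^{-d}$. For $|y|\le2R$ and $\xi\in\mathbb R^d$, set
$$\phi_{y,\xi}(x)=a(x-y)e^{i\xi\cdot x},\qquad p(y,\xi)=\|P\phi_{y,\xi}\|^2 .$$
Let $R_{y,\xi}$ be the projection onto $\phi_{y,\xi}$. As in quantum harmonic analysis (Werner, 1984), we expand it in translations:
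$$R_{y,\xi}=\int_{|z|\le2s}e^{-i\xi\cdot z}f_{y,z}\tau_z\,dz,\qquad f_{y,z}(x)=a(x-y)\,a(x+z-y). \tag{5}$$
By (4), the operators $[P,f_{y,z}]\tau_z$ are compact, and they are norm continuous in $(y,z)$. Hence, for each weakly null sequence $u_n$ in the unit ball,
$$[P,f_{y,z}\tau_z]u_n=f_{y,z}[P,\tau_z]u_n+o(1)\quad\text{in }L^2, \tag{6}$$
uniformly in $y$ and $z$.

**Wave packets lie near the range or the kernel of $P$.** We have $\int\|f_{y,z}\|_\infty\,dz\le C$, independently of $s$. Applying (5) and (6) to the packets themselves gives
$$p-p^2=\|[P,R_{y,\xi}]\phi_{y,\xi}\|^2\le C\delta^2+o(1)\qquad(|\xi|\to\infty),$$
uniformly in $y$. If $s$ is small, then $p\notin[0.1,0.9]$ for large $|\xi|$. The function $p$ is continuous, and the exterior of a ball in $\mathbb R^d$ is connected. Thus either $p<0.1$ for all $y$ and all large $\xi$, or $p>0.9$ for all of them. We say that $O$ has type 0 or type 1, accordingly.

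**The range of $P$ avoids charts of type 0.** Let $O$ have type 0, and let $u_n=Pu_n$ be weakly null with $\|u_n\|\le1$. Then
$$[P,R_{y,\xi}]u_n=\langle u_n,\phi_{y,\xi}\rangle(P-I)\phi_{y,\xi}.$$
Plancherel's theorem in $\xi$, together with (5) and (6), yields
$$\iint(1-p)\,|\langle u_n,\phi_{y,\xi}\rangle|^2\,\frac{d\xi\,dy}{(2\pi)^d}=\iint\|f_{y,z}[P,\tau_z]u_n\|^2\,dz\,dy+o(1)\le\delta^2+o(1).$$
For the last step, $\int f_{y,z}(x)^2\,dy$ is at most $\int a(t)^2a(t+z)^2\,dt$, whose integral in $z$ is one.

Bounded frequencies contribute $o(1)$ to the left side. By Plancherel's theorem again, that side is at least $0.9\int_O|u_n|^2-o(1)$. Therefore
$$\limsup_n\int_O|u_n|^2\le2\delta^2. \tag{7}$$

**All charts have the same type.** Take $s$ so small that $2K\delta^2<1/4$ and that each nonempty overlap $O\cap O'$ contains the support of a packet from either chart. Suppose that $O$ has type 0 and an overlapping $O'$ has type 1. Take packets $\phi_n$ of $O'$, supported in the overlap, with frequency tending to infinity. For large $n$, the function $u_n=P\phi_n$ has norm at least $1-\sqrt{0.1}>1/2$ on $O$, contrary to (7).

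Since $\mathcal M$ is connected, all types agree. Replacing $P$ by $I-P$ if necessary, we may assume that they are 0. An infinite orthonormal sequence in the range of $P$ would then give $1\le2K\delta^2$ by (7). Thus $P$ has finite rank. ∎

## C Proof of Lemma 3.5

Put $\varepsilon=\|\zeta\|_{C^2}$, $A=\log(1-\Delta)$, and $B=\widetilde V_\zeta^*A\widetilde V_\zeta$. A change of variables gives $\|\widetilde V_\zeta f\|_{H^1}^2=(1+O(\varepsilon))\|f\|_{H^1}^2$. By operator monotonicity of the logarithm, $\|A-B\|\le C\varepsilon$. It therefore suffices to prove that $\|F(A)-F(B)\|\le C\varepsilon\|F\|_{C^2}$.

Choose a Schwartz function $\psi$ of integral one with Fourier support in $(-1,1)$, and set $Z=\int\psi(t)e^{itA}e^{-itB}\,dt$. Duhamel's formula gives
$$\|Z-I\|\le C\varepsilon,\qquad\|e^{isA}Z-Ze^{isB}\|\le C|s|\varepsilon .$$
Let $1_k$ be the indicator of $[k,k+1)$. Then $1_k(A)Z1_l(B)=0$ for $|k-l|\ge2$, so $F(A)Z-ZF(B)$ is block tridiagonal.

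In each block we may replace $F$ by $F_k=\chi(\cdot-k)F$, for a fixed smooth cutoff $\chi$. By Fourier inversion, Cauchy–Schwarz, and Plancherel's theorem, the norm of the block is at most
$$C\varepsilon\int|s|\,|\widehat{F_k}(s)|\,ds\le C\varepsilon\|F\|_{C^2}.$$
Summing the three diagonals and using $\|Z-I\|\le C\varepsilon$ proves the estimate.

The function $x\mapsto h(e^x)$ and its first two derivatives decay exponentially at both ends of the line. Hence $x\mapsto w_J(e^x)$ is bounded in $C^2(\mathbb R;\ell^2)$. For $\lambda\ge\lambda_1$, the change of variable from $\log(1+\lambda)$ to $\log\lambda$ has bounded derivatives. A smooth extension taking the value $w_J(0)$ at zero gives the required $F$. ∎

## D Proof of Lemma 3.6

Let $x_1,\dots,x_n$ be the coordinates of $\mathcal M\subset\mathbb R^n$, and put
$$D_a=\tfrac12[\Delta,x_a]=\nabla x_a\cdot\nabla+\tfrac12\Delta x_a .$$
If $\zeta_s$ is the flow of $\nabla x_a$, then $\widetilde V_{\zeta_s}=e^{-sD_a}$.

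Let $\nu$ be the measure with mass $\sum_a\|\pi_\lambda(x_au)\|^2$ at the point $t=(\lambda-\mu)/\sqrt\mu$, for each $\lambda\in\Lambda$. Its total mass is at most $C$, and
$$\int t\,d\nu=\mu^{-1/2}\sum_a\int|\nabla x_a|^2u^2\ge0,$$
$$\int t^2\,d\nu=\frac4\mu\sum_a\|D_au\|^2\ge4,\qquad\int t^4\,d\nu=\frac4{\mu^2}\sum_a\|[\Delta,D_a]u\|^2\le C .$$
The second estimate holds because the vector $(\Delta x_a)_a$ is normal to $\mathcal M$. The third holds because $[\Delta,D_a]$ has order two.

Hölder's inequality gives $\int|t|\,d\nu\ge c$. Since the first moment is nonnegative, $\int_{t>0}t\,d\nu\ge c$, and then $\int_{t>0}t^2\,d\nu\ge c$ by Cauchy–Schwarz.

With $P=\sum_{\lambda>\mu}\pi_\lambda$, this says that $\|PD_au\|\ge c\sqrt\mu$ for some $a$. As $Pu=0$ and $\|D_a^2u\|\le C\mu$,
$$\|Pe^{-sD_a}u\|\ge cs\sqrt\mu-Cs^2\mu .$$
Take $s$ to be a small fixed multiple of $\mu^{-1/2}$. ∎

## E Proof of Theorem 4.3

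If $\varphi_1,\dots,\varphi_{m(\lambda)}$ is a real orthonormal basis of $E_\lambda$, then $\sum\varphi_i^2$ is invariant under isometries, and hence constant. In particular, $m(\lambda)\ge2$ for $\lambda>0$. Proposition 4.1 and Theorems 3.4 and 4.2 therefore give all the upper bounds and sufficient conditions.

For the converses, define $\Psi(f)=(\|W_jf\|_{L^1})_{j\le J}$. Its entries are the integrals of the first-order scattering coefficients, so
$$|\Psi(V_\zeta f)-\Psi(f)|\le C\min\Big\{\|S_JV_\zeta f-S_Jf\|,\ \big(\|[S_J,V_\zeta]\|+A_2(\zeta)\big)\|f\|\Big\}. \tag{8}$$
Let $f_\lambda=\sum\gamma_i\varphi_i$, with independent standard real Gaussians $\gamma_i$, and put $\kappa=(2\operatorname{vol}(\mathcal M)/\pi)^{1/2}$. For any bounded real operator $B$, Cauchy–Schwarz gives
$$\mathbb E\|Bf_\lambda\|_{L^1}\le\kappa\|B\pi_\lambda\|_{\mathrm{HS}}. \tag{9}$$
Equality holds when $B$ is spectral, because the pointwise variance is then constant. In particular, $\mathbb E\|f_\lambda\|_{L^1}\ge\kappa\,\mathbb E\|f_\lambda\|$, so $E_\lambda$ contains a unit vector $u$ with $\|u\|_{L^1}\ge\kappa$.

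**Parts (b) and (c).** Suppose that $|\Psi(V_\zeta f)-\Psi(f)|\le\delta\|f\|$ for all $f$ and all volume-preserving $\zeta$ with $\|\zeta\|_\infty\le\varepsilon$. By (8) and (3), it suffices to prove that $\Omega(\varepsilon)\le C\delta$.

The assumed inequality extends by continuity to the permutations of Appendix A. Fix a family $\mathcal F_i$. Let $\sigma_N\in\Sigma_{2N}$ exchange the first and second blocks of $N$ binary digits of every coordinate, in every cube.

For $f\in\operatorname{ran}\Pi_i$, the functions $V_{\sigma_N}f$ tend weakly to zero, as one checks on dyadic step functions. Each $W_j$ is compact, so each entry of $\Psi(V_{\sigma_N}f)$ tends to zero. Fatou's lemma gives
$$|\Psi(f)|\le\delta\|f\|\qquad(f\in\operatorname{ran}\Pi_i).$$

Let $\lambda>0$, choose $u\in E_\lambda$ as above, and put $b=\min(1,\varepsilon\sqrt\lambda)$. Lemma A.2 gives
$$|\langle f,u\rangle|\le Cb^{-1}\Big(\sum_i\|\Pi_if\|^2\Big)^{1/2}\quad\text{for all }f.$$
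By duality, $u=\sum_if_i$ with $f_i\in\operatorname{ran}\Pi_i$ and $\|f_i\|\le C/b$. Since $|\Psi|$ is a seminorm,
$$\kappa\left(\frac{1-g(2^J\lambda)^2}{m(\lambda)}\right)^{1/2}\le|\Psi(u)|\le\frac{C\delta}b .$$
For $J\ge0$, the numerator is at least $1-e^{-2\lambda_1}$. Taking the supremum over $\lambda$ proves that $\Omega(\varepsilon)\le C\delta$.

**Part (a).** Suppose that $S_J$ is smoothly stable and that $k=\liminf m(\lambda)$ is finite. Let $P$ project onto the eigenspaces of dimension at most $k$. We must show that $P$ has finite corank.

Take any $\lambda_n\to\infty$ with $m(\lambda_n)=k$ and any $\zeta_n\to\mathrm{id}$ in $C^\infty$, and put $B_n=V_{\zeta_n}\pi_{\lambda_n}$. The equality case of (9) gives $|\mathbb E\Psi(f_{\lambda_n})|\to\kappa$. By (8) and (9), it follows that $\liminf\|\mathcal W_JB_n\|_{\mathrm{HS}}\ge1$.

On the other hand, $\|B_n\|_{\mathrm{HS}}^2\to k$, and $\|\pi_\lambda B_n\|_{\mathrm{HS}}\to0$ for each of the finitely many $\lambda$ with $m(\lambda)<k$. Hence (1) gives
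$$\|\mathcal W_JB_n\|_{\mathrm{HS}}^2\le1-\frac{\|(I-P)B_n\|_{\mathrm{HS}}^2}{k(k+1)}+o(1).$$
We conclude that $\|(I-P)B_n\|_{\mathrm{HS}}\to0$.

The identity component of the isometry group is transitive. Write it as $ZG'$, as in Theorem 5.1. Let $u_n\in E_{\lambda_n}$ be any unit joint eigenvectors of $Z$. The group $G'$ has only finitely many irreducible representations of dimension at most $k$, and each irreducible representation of $ZG'$ occurs finitely often in $L^2(\mathcal M)$. Therefore the weights of the $u_n$ tend to infinity.

We may thus choose unit vectors $Y_n$ in the Lie algebra of $Z$, and numbers $l_n\to\infty$, with $u_n(\exp(tY_n)x)=e^{il_nt}u_n(x)$. For a real smooth function $\psi$, the maps
$$\zeta_n^{-1}(x)=\exp\big(\psi(x)Y_n/l_n\big)x$$
tend to the identity in $C^\infty$. For large $n$ they are diffeomorphisms, and $V_{\zeta_n}u_n=e^{i\psi}u_n$. The functions $e^{i\psi}$ span a dense subspace of $C(\mathcal M)$, so
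$$\|(I-P)(fu_n)\|\to0\quad\text{for every }f\in C(\mathcal M). \tag{10}$$

Suppose that $G'$ is nontrivial. Since it is connected and normal, all its orbits have positive dimension. Only finitely many of its irreducible representations occur in the range of $P$, so $\|(V_\gamma-I)P\|\le1$ for all $\gamma\in G'$ near the identity.

Cover $\mathcal M$ by finitely many open sets, each disjoint from its image under one such $\gamma$. If $v$ is supported in one of them, then
$$\sqrt2\,\|v\|=\|(V_\gamma-I)v\|\le\|v\|+2\|(I-P)v\| .$$
Applying this and (10) with a partition of unity gives $\|u_n\|\to0$, a contradiction.

Thus $G'$ is trivial and $\mathcal M$ is a flat torus. Identify its characters with $\mathbb Z^d$, and let $\Xi$ be the infinite set of characters in the range of $P$. Apply (10) with $f$ a generating character or its inverse. It shows that all but finitely many points of $\Xi$ have all their lattice neighbors in $\Xi$. For $d\ge2$, the complement of a box in $\mathbb Z^d$ is connected. Hence $\Xi$ is cofinite, and $P$ has finite corank. ∎
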